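\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathcal R}
\newcommand{\N}{\mathcal N}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathbf e}
\newcommand{\HH}{\mathrm H}
\newcommand{\Post}{\overline{\mathrm{Post}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Approximately Complete Finite Horizon Abstractions of Coupled Single-Integrator Agents with $O(\eps^{-(3n+1)/2})$ Cells}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the size of the decentralized, deterministic, finite horizon abstractions of Boskos and Dimarogonas. The agents evolve in $\RR^n$, with locally Lipschitz, forward complete coupled dynamics and additive inputs in Euclidean balls. The existing conditions for well-posedness require order $\eps^{-2n}$ cells per agent when a fraction $1-\eps$ of the input is to be available for planning. We prove that $O(\eps^{-(3n+1)/2})$ cells suffice. Provided the discretized domains contain the reachable sets with a fixed margin, the resulting model follows every trajectory generated by such inputs, with error $O(\eps^{3/2})$ at the sampling instants. The cells are thin boxes arranged as in a parquet. A linear two-agent system shows that, in this framework and at this accuracy, the number of cells is optimal up to a constant in every dimension, over all cell shapes, time steps, and feedback laws. If errors of order $\eps$ are tolerated, the exponent remains optimal for $n\le2$, and for all $n$ conditionally on the arithmetic Kakeya conjecture.
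\end{abstract}

\section{Introduction}

High-level plans for teams of dynamic agents are commonly synthesized on finite models of their motion, called abstractions. An abstraction is correct if its discrete plans can be executed by the continuous system. It is approximately complete if, conversely, every continuous motion with a small robustness margin is represented by a plan. Liu~\cite{Liu} established approximate completeness for sampled-data nonlinear systems by taking the discretization sufficiently fine, and complete abstractions of monotone systems are studied in~\cite{SMMGA}. The cost of a small margin is a large number of cells.

Several lines of work address this cost. Compositional methods abstract the subsystems separately, under incremental stability or small-gain hypotheses~\cite{MSSM,SZ}, or through approximate composition~\cite{SJZG}. The aspect ratio of a uniform grid is optimized in~\cite{WRR}. Lower bounds on the size of abstractions of autonomous systems are obtained in~\cite{DG} from rate-distortion theory. A related question arises for differential inclusions, where the fully discrete Euler scheme attains accuracy $\eps$ with a time step of order $\eps$ and a mesh of order $\eps^2$~\cite{BR}; see~\cite{RW} for nonuniform versions.

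We work in the framework of Boskos and Dimarogonas~\cite{BD}, which builds on~\cite{BD15,BD16}. It needs no stability property and no restriction on the network graph. Each agent has a deterministic transition system whose transitions depend on the current cells of its neighbors and succeed however these neighbors move. The main theorem of~\cite[Section~5.2]{BD} gives conditions under which these systems are nonblocking and a prescribed fraction $\lambda=1-\eps$ of the input can be used to choose successors. The conditions force a time step $\delta=O(\eps)$ and a cell diameter $O(\eps\delta)$. Each agent in $\RR^n$ therefore needs at least order $\eps^{-2n}$ cells, as in the Euler scheme. We know of no smaller exponent, and of no lower bound, for these abstractions.

The contributions of this paper are the following. 1)~We give conditions for well-posedness that admit cells of diameter of order $\sqrt\eps\,\delta$ instead of $\eps\delta$. They also guarantee a property not established in~\cite{BD}: every trajectory that uses at most the fraction $1-\eps$ of the inputs is followed by a discrete path within four cell diameters (Theorem~\ref{thm:main}). The hypotheses on the dynamics are those of~\cite{BD}; we only enlarge the discretized domains by a fixed margin. 2)~We construct decompositions that meet these conditions with $O(\eps^{-(3n+1)/2})$ cells per agent. The exponent drops from $4$ to $7/2$ in the plane and from $6$ to $5$ in space. 3)~We prove that this number is necessary in the worst case, in every dimension, for the tracking error $O(\eps^{3/2})$ that we attain. For tracking errors of order $\eps$ the same exponent is necessary when $n\le 2$. For $n\ge3$ we prove this last statement only under the arithmetic Kakeya conjecture (Theorem~\ref{thm:lower}).

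The feedback laws that we use are those of~\cite{BD}. The gain comes from the curvature of the input ball: an offset transverse to the applied input costs only its square. This square-root scaling is familiar from the approximation of convex bodies~\cite{Dud} and from Steiner point methods for weighted shortest paths~\cite{AMS}. Here it has to be realized by one partition for all input directions, with transitions that are valid from every point of a cell. The gain is asymptotic in $\eps$, and we do not optimize constants. The lower bounds concern the framework of~\cite{BD}, not other notions of abstraction.

\section{Preliminaries and Notation}

The Euclidean and $\ell^1$ norms are $|\cdot|$ and $|\cdot|_1$, and $\ee_1,\dots,\ee_n$ is the standard basis of $\RR^n$. We write $B(x;r)$ for a closed Euclidean ball, $B(r):=B(0;r)$, and $\mathrm{sat}_r$ for the nearest point projection onto $B(r)$. Sums of sets are Minkowski sums. The floor $\lfloor\cdot\rfloor$ acts coordinatewise, and $\{s\}:=s-\lfloor s\rfloor$ for real $s$. We write $a\asymp b$ when $a/b$ lies between two positive constants. For a bounded nonempty $S\subset\RR^n$ and $a\in\RR^n$, let
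\[
\phi_a(S):=\inf_{x\in S}\ip{a}{x}.
\]

The agents form the set $\N=\{1,\dots,N\}$. Agent $i$ has neighbors $\N_i\subset\N\setminus\{i\}$, whose stacked states are denoted by $\mathbf x_j$, and $\bar\N_i:=\N_i\cup\{i\}$. The map $\mathrm{pr}_i$ extracts the entries indexed by $\bar\N_i$ from an $N$-tuple.

The Shannon entropy in natural units is denoted by $\HH$. We use its standard properties~\cite{CT} and the bound
\begin{equation}\label{eq:entropy}
\HH(X)\le \mathbb E|X|_1+D
\end{equation}
for a random vector $X$ with finitely many values in $\ZZ^D$. This is Gibbs' inequality against the distribution proportional to $\exp(-|x|_1)$, together with $\log\sum_{x\in\ZZ}\exp(-|x|)<1$.

\section{Problem Formulation}\label{sec:pf}

Everything in this section before Definition~\ref{def:complete} is recalled from~\cite{BD}, with shorter notation and with the margin $\sigma$ made explicit. The agents obey
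\begin{equation}\label{eq:system}
\dot x_i=f_i(x_i,\mathbf x_j)+v_i,\qquad x_i\in\RR^n,\quad |v_i(t)|\le\bar v_i,\quad i\in\N,
\end{equation}
with $\bar v_i>0$, measurable inputs, and locally Lipschitz $f_i$. The system is assumed forward complete. We fix the initial states $X_{i0}$ and a horizon $[0,T]$, and a \emph{trajectory} always means a solution with these data. The reachable set over the horizon is then bounded~\cite[Assumption~1]{BD}.

Let $M_i>0$ bound $|f_i|$ along all trajectories. Put $g_i:=\mathrm{sat}_{M_i}\circ f_i$ and $c_i:=M_i+\bar v_i$, so that $g_i=f_i$ and $|\dot x_i|\le c_i$ along trajectories. Fix $\tau\in(0,T)$ and a \emph{margin} $\sigma\ge0$. Let $\R_i^0$ be a bounded set containing $B(x_i(t);\sigma)$ for all trajectories and all $t\le T-\tau$. Any overapproximation of the reachable set acquires a positive margin when it is enlarged. For a time step $\delta=T/\ell<\tau$, $\ell\in\mathbb N$, define
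\[
\R_i:=\R_i^0+B(c_i\tau),\qquad \R_i^-:=\R_i^0+B(c_i(\tau-\delta)).
\]
Then $\R_i^-+B(c_i\delta)=\R_i$, and the speed bound gives, along every trajectory,
\begin{equation}\label{eq:margin}
B(x_i(t);\sigma)\subset\R_i^-\ \ (t\le T-\delta),\qquad B(x_i(t);\sigma)\subset\R_i\ \ (t\le T).
\end{equation}
Let $L_{1i},L_{2i}>0$ be Lipschitz constants of $g_i$ on $\prod_{\kappa\in\bar\N_i}\R_\kappa$ with respect to $\mathbf x_j$ and $x_i$, respectively. Set
\[
\mathbf M_i:=\Big(\sum_{j\in\N_i}c_j^2\Big)^{1/2},\qquad \Lambda_i:=L_{1i}\mathbf M_i+L_{2i}c_i.
\]

A \emph{discretization} consists of $\delta$ and a partition $\mathcal S_i=\{S^i_l\}_{l\in\mathcal I_i}$ of each $\R_i$ into nonempty cells. We say that $\mathcal S_i$ has \emph{diameter} $d_i$ if each cell has a reference point $x^i_{l,G}$ with $S^i_l\subset B(x^i_{l,G};d_i/2)$. The reference point of a cell contained in $\R_i^-$ is taken in $\R_i^-$. A \emph{configuration} $\mathbf l_i=(l_\kappa)_{\kappa\in\bar\N_i}$ is \emph{admissible} if $S^\kappa_{l_\kappa}\subset\R_\kappa^-$ for all $\kappa\in\bar\N_i$.

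An \emph{abstraction} is a discretization together with a feedback law $k_{i,\mathbf l_i}(t,x_i,\mathbf x_j;x_0,w)$ for each agent and admissible configuration. This law takes values in $B(\bar v_i)$, is locally Lipschitz in the states, and has as parameters the initial state $x_0\in S^i_{l_i}$ and a vector $w$ in a set $W_i\subset\RR^n$.

\begin{definition}\label{def:TR}
\textbf{(Transitions and Well-Posedness~\cite{BD})} Let $\mathbf l_i$ be admissible. An index $l'$ belongs to $\Post_i(\mathbf l_i)$ if there is $w\in W_i$ with the following property. For all $x_0\in S^i_{l_i}$ and all continuous disturbances $\boldsymbol\omega=(\omega_j)_{j\in\N_i}$ with
\begin{equation}\label{eq:dist}
\omega_j(t)\in S^j_{l_j}+B(c_jt),\qquad t\in[0,\delta],
\end{equation}
the solution of
\begin{equation}\label{eq:aux}
\dot z=g_i(z,\boldsymbol\omega(t))+k_{i,\mathbf l_i}(t,z,\boldsymbol\omega(t);x_0,w),\qquad z(0)=x_0,
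\end{equation}
satisfies $z(\delta)\in S^i_{l'}$. Other configurations have no successors. The abstraction is \emph{well posed} if every admissible configuration has a successor. A \emph{path} is a sequence $\mathbf l^0,\dots,\mathbf l^\ell$ in $\prod_i\mathcal I_i$ with $X_{i0}\in S^i_{l_i^0}$ and $l_i^{k+1}\in\Post_i(\mathrm{pr}_i(\mathbf l^k))$ for all $i$ and $k<\ell$.
\end{definition}

These transitions define the deterministic agent models of~\cite{BD}, and paths are the runs of their product over the horizon. Well-posed abstractions are correct: for every path there is a trajectory with $x_i(k\delta)\in S^i_{l_i^k}$ for all $i,k$~\cite[Section~6.1]{BD}. We measure the planning capability of an abstraction by the converse property, in the spirit of~\cite{Liu}.

\begin{definition}\label{def:complete}
\textbf{(Completeness)} An abstraction is \emph{$(\eps_i,\eta_i)_{i\in\N}$-complete} if, for every trajectory whose inputs satisfy $|v_i(t)|\le(1-\eps_i)\bar v_i$, there is a path with
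\[
S^i_{l_i^k}\subset B(x_i(k\delta);\eta_i),\qquad i\in\N,\quad k=0,\dots,\ell.
\]
If the parameters do not depend on $i$, we call it \emph{$(\eps,\eta)$-complete}.
\end{definition}

\noindent\textbf{Problem Formulation.} \emph{Find conditions on a discretization that yield a well-posed and $(\eps,\eta)$-complete abstraction. Determine how the least possible value $K(\eps,\eta)$ of $\max_i\#\mathcal I_i$ among such abstractions grows as $\eps,\eta\to0$, with the system, the horizon, and the sets $\R_i$ fixed.}

\section{Transition Design and Cell Decompositions}

We first determine a set of transitions that takes the shape of the initial cell into account. We then construct cells that exploit it.

\subsection{A Transition Criterion}

Fix an admissible configuration $\mathbf l_i$. Let $x_G$ be the reference point of $S^i_{l_i}$ and $\mathbf x_G$ the tuple of the neighbors' reference points. Following~\cite{BD}, let $\chi$ solve $\dot\chi=g_i(\chi,\mathbf x_G)$, $\chi(0)=x_G$, and use the feedback law
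\begin{equation}\label{eq:feedback}
k_{i,\mathbf l_i}(t,x_i,\mathbf x_j;x_0,w):=\mathrm{sat}_{\bar v_i}\Big(g_i(\chi(t),\mathbf x_G)-g_i(x_i,\mathbf x_j)+w+\frac{x_G-x_0}{\delta}\Big).
\end{equation}
We take $W_i=\RR^n$, whereas in~\cite{BD} this term $w$ is confined to $B(\lambda\bar v_i)$. With $\mathbf d_i:=(\sum_{j\in\N_i}d_j^2)^{1/2}$, define
\[
\Gamma_i(w):=\tfrac12L_{1i}\mathbf d_i+\max\big\{\tfrac12L_{2i}d_i,\ (L_{1i}\mathbf M_i+L_{2i}|w|)\delta\big\}.
\]

\begin{proposition}\label{prop:criterion}
\textbf{(Transition Criterion)} If
\begin{equation}\label{eq:criterion}
\sup_{x_0\in S^i_{l_i}}\Big|w+\frac{x_G-x_0}{\delta}\Big|+\Gamma_i(w)\le\bar v_i,
\end{equation}
then $z(\delta)=\chi(\delta)+\delta w\in\R_i$ for all initial states and disturbances in Definition~\ref{def:TR}. Hence the cell containing this point is a successor of $\mathbf l_i$.
\end{proposition}

\begin{proof}
Let $z(t):=\chi(t)+(1-t/\delta)(x_0-x_G)+tw$ on $[0,\delta]$. We have $|\dot\chi|\le M_i$, and \eqref{eq:criterion} gives $|\dot z|\le c_i$. Since $x_0,x_G\in\R_i^-$, both $\chi$ and $z$ remain in $\R_i$. By \eqref{eq:dist}, $\omega_j(t)\in\R_j$ and $|\boldsymbol\omega(t)-\mathbf x_G|\le\mathbf d_i/2+\mathbf M_it$. Therefore
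\[
|g_i(\chi(t),\mathbf x_G)-g_i(z(t),\boldsymbol\omega(t))|\le L_{1i}\Big(\frac{\mathbf d_i}2+\mathbf M_it\Big)+L_{2i}\Big(\Big(1-\frac t\delta\Big)\frac{d_i}2+t|w|\Big).
\]
The right side is affine in $t$, and its maximum on $[0,\delta]$ is $\Gamma_i(w)$. Thus the saturation in \eqref{eq:feedback} is inactive along $z$. Substitution shows that $z$ solves \eqref{eq:aux}, and the solution is unique.
\end{proof}

\begin{remark}\label{rem:source}
Proposition~\ref{prop:criterion} contains the main theorem of~\cite{BD}. After rearrangement, the diameter conditions of that theorem read
\begin{equation}\label{eq:source}
|w|+\frac{d_i}{2\delta}+\Gamma_i(w)<\bar v_i\qquad\text{for }|w|=\lambda\bar v_i,
\end{equation}
with $\mathbf d_i$ replaced by an upper bound. They imply \eqref{eq:criterion} on $B(\lambda\bar v_i)$. Restricting $w$ to this ball gives as successors exactly the cells that meet $B(\chi(\delta);\lambda\bar v_i\delta)\subset\R_i$, which is the conclusion in~\cite{BD}. For $\lambda=1-\eps$ and $A_i:=L_{1i}\mathbf M_i+L_{2i}\lambda\bar v_i$, condition \eqref{eq:source} forces
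\[
d_i<2\eps\bar v_i\delta-2A_i\delta^2\le\frac{\eps^2\bar v_i^2}{2A_i}.
\]
The restriction $d_i=O(\eps\delta)$ is inherent in steering to every point of that ball. Even for $f_i=0$, this is possible from $x_0$ only if $|x_0-x_G|\le\eps\bar v_i\delta$. We will see that completeness requires less.
\end{remark}

\subsection{Parquet Decompositions}

When an agent pushes at almost full strength in direction $e$, the critical points of a cell $S$ are its rearmost ones, at level $\phi_e(S)$. What must be finely spaced are these levels among nearby cells. The next definition also allows for a change of direction from $e$ to $e'$.

\begin{definition}\label{def:res}
\textbf{(Resolution)} A decomposition of $\R_i$ with diameter $d$ has \emph{resolution} $h$ if the following holds. Whenever $B(z;3d)\subset\R_i$ and $e,e'$ are unit vectors, there are a cell $S\subset B(z;3d)$ and a point $p\in S$ such that
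\[
\ip{e}{p-z}\le0\qquad\text{and}\qquad\ip{e'}{x-z}\ge-h\quad\text{for all }x\in S.
\]
\end{definition}

Every decomposition has resolution $d$: take $p=z$ and the cell that contains it. To obtain $h\ll d$, fix $b>0$ and an integer $q\ge1$. For $m\in\ZZ^n$, let $\nu(m)$ be the least index $r$ for which $m_r-m_1$ is odd, and let $\nu(m)=1$ if there is none. Cut the block $b(m+[0,1)^n)$ into $q$ congruent half-open \emph{tiles} by hyperplanes orthogonal to $\ee_{\nu(m)}$; see Fig.~\ref{fig:parquet}. The \emph{$(b,q)$-parquet} of $\R_i$ consists of the nonempty intersections of the tiles with $\R_i$. Any point of a cell may serve as its reference point.

\begin{figure}[ht]
\centering
\begin{tikzpicture}
\foreach \i in {0,...,5}{\foreach \j in {0,1}{
\pgfmathtruncatemacro{\p}{mod(\i+\j,2)}
\foreach \s in {0.2,0.4,0.6,0.8}{
\ifnum\p=0 \draw[gray] (\i+\s,\j)--(\i+\s,\j+1);
\else \draw[gray] (\i,\j+\s)--(\i+1,\j+\s);\fi}}}
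\draw[thick] (0,0) grid (6,2);
\end{tikzpicture}
\caption{The planar parquet with $q=5$. We use tiles of length of order $\eps^{3/2}$ and thickness of order $\eps^2$.}\label{fig:parquet}
\end{figure}

\begin{lemma}\label{lem:parquet}
\textbf{(Resolution of the Parquet)} The $(b,q)$-parquet has diameter $d=2\sqrt n\,b$ and resolution $h=b/q$.
\end{lemma}

\begin{proof}
Put $\rho:=\sqrt n\,b$. Two points of a tile are at most $\rho$ apart, which gives the diameter. We first show that, for $z\in\RR^n$ and $0<|a|\le1$, some tile $S$ satisfies
\begin{equation}\label{eq:onedir}
S\subset B(z;3\rho),\qquad -h\le\phi_a(S)-\ip az<0.
\end{equation}
Choose $s\in\{-1,1\}^n$ with $s_ra_r=|a_r|$ for all $r$. The \emph{rear corner} of an axis-parallel box is the vertex of its closure that minimizes each $s_rx_r$. The value of $\ip a\cdot$ at this corner is $\phi_a$ of the box. The rear corners of the blocks with indices in $(2\ZZ)^n$ form a translate of $2b\ZZ^n$. So there is such a block, with index $m^0$, whose rear corner $p^0$ satisfies $0<s_r(z_r-p^0_r)\le2b$ for every $r$.

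Starting at $m^0$, move repeatedly from $m$ to $m+s_{\nu(m)}\ee_{\nu(m)}$. By the parity rule, the first $2n$ moves use the axes $1,\dots,n,1,\dots,n$ and end at $m^0+2s$. The rear corners of the tiles in block $m$ are spaced by $h$ along the segment from the rear corner of this block to that of the next. We obtain points $p^0,p^1,\dots,p^{2nq}=p^0+2bs$, each the rear corner of a tile, with
\[
0\le\ip a{p^{k+1}-p^k}\le h,\qquad \ip a{p^0-z}<0\le\ip a{p^{2nq}-z}.
\]
The last $p^k$ with $\ip a{p^k-z}<0$ gives a tile satisfying the inequalities in \eqref{eq:onedir}. This tile and $z$ both lie in the cube with opposite corners $p^0$ and $p^0+3bs$, which gives the inclusion.

Now let $z,e,e'$ be as in Definition~\ref{def:res}. The vectors $a:=(e+e')/2$ and $a':=(e'-e)/2$ are orthogonal. Put $z':=z+3\rho a'/|a'|$, or $z':=z$ if $a'=0$. Choose $S$ by applying \eqref{eq:onedir} at $z'$; if $a=0$, choose the tile containing $z'$. Then $S\subset B(z;6\rho)=B(z;3d)\subset\R_i$, so $S$ is a cell. Since $S\subset B(z';3\rho)$, we have $\ip{a'}{x-z}\ge0$ on $S$, and hence
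\[
\ip e{x-z}\le\ip a{x-z'}\le\ip{e'}{x-z},\qquad x\in S.
\]
The middle term is at least $-h$ throughout $S$ and is nonpositive at some $p\in S$.
\end{proof}

\section{Well-Posed and Complete Abstractions}

We now combine the transition criterion with the notion of resolution, and then count the cells.

\subsection{Space and Time Discretizations}

\begin{theorem}\label{thm:main}
\textbf{(Well-Posed and Complete Discretizations: Sufficient Conditions)} Consider system \eqref{eq:system} with margin $\sigma>0$, and let $\eps_i\in(0,1]$. Suppose that each $\mathcal S_i$ has diameter $d_i\le\sigma/4$ and resolution $h_i$, and that
\begin{equation}\label{eq:conditions}
\delta\le\frac{\eps_i\bar v_i}{10\Lambda_i},\qquad h_i\le\frac{\eps_i\bar v_i\delta}{4},\qquad d_i\le\frac{\sqrt{\eps_i}\,\bar v_i\delta}{11},\qquad i\in\N.
\end{equation}
Then the abstraction with the feedback laws \eqref{eq:feedback} is well posed and $(\eps_i,4d_i)_{i\in\N}$-complete. Both properties hold even if only the transitions given by Proposition~\ref{prop:criterion} are retained.
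\end{theorem}

\begin{proof}
By \eqref{eq:conditions}, $d_i\le\bar v_i\delta/11$ and $\mathbf d_i\le\mathbf M_i\delta/11$ for all $i$. We claim that \eqref{eq:criterion} follows from
\begin{equation}\label{eq:simple}
\sup_{x_0\in S^i_{l_i}}\Big|w+\frac{x_G-x_0}{\delta}\Big|\le\bar v_i-\tfrac32\Lambda_i\delta.
\end{equation}
Indeed, \eqref{eq:simple} gives $|w|\le\bar v_i+d_i/(2\delta)$, so that
\[
\Gamma_i(w)\le\tfrac12(L_{1i}\mathbf d_i+L_{2i}d_i)+(L_{1i}\mathbf M_i+L_{2i}\bar v_i)\delta\le\tfrac32\Lambda_i\delta.
\]
For $w=0$, the left side of \eqref{eq:simple} is at most $\bar v_i/22$ and the right side is at least $0.85\,\bar v_i$. This proves well-posedness.

For completeness, take a trajectory with $|v_i(t)|\le(1-\eps_i)\bar v_i$ for all $i$. We select cells for each agent separately. Fix $i$, write $y_k:=x_i(k\delta)$ and $\mathbf y_k:=\mathbf x_j(k\delta)$, and put
\[
u_k:=\frac{y_{k+1}-y_k}{\delta}-g_i(y_k,\mathbf y_k),\qquad 0\le k<\ell.
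\]
Along the trajectory, $g_i$ changes by at most $\Lambda_it$ in time $t$. Hence
\begin{equation}\label{eq:uk}
|u_k|\le(1-\eps_i)\bar v_i+\tfrac12\Lambda_i\delta.
\end{equation}
Choose unit vectors $e_k$ with $u_k=|u_k|e_k$, and any unit vector $e_\ell$. Let $S_0$ be the cell containing $y_0$. For $1\le k\le\ell$, apply Definition~\ref{def:res} with $z=y_k-d_ie_{k-1}$, $e=e_{k-1}$, and $e'=e_k$. This is allowed by \eqref{eq:margin}, since $4d_i\le\sigma$. We obtain cells $S_k$ and points $p_k\in S_k$ with
\begin{gather}
\ip{e_{k-1}}{p_k-y_k}\le-d_i,\label{eq:arrive}\\
S_k\subset B(y_k;4d_i),\qquad\ip{e_k}{x-y_k}\ge-d_i-h_i\quad\text{for all }x\in S_k.\label{eq:depart}
\end{gather}
Property \eqref{eq:depart} also holds for $k=0$, because $S_0\subset B(y_0;d_i)$.

Make this selection for all agents. It remains to show that the cells form a path. Fix $i$ and $k<\ell$. The configuration of $i$ at step $k$ is admissible by \eqref{eq:margin} and \eqref{eq:depart}. Let $x_G$, $\mathbf x_G$, and $\chi$ be its reference data, and put $w:=(p_{k+1}-\chi(\delta))/\delta$. For $x_0\in S_k$,
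\[
w+\frac{x_G-x_0}{\delta}=u_k+\frac\zeta\delta+r,
\]
where
\[
\zeta:=(p_{k+1}-y_{k+1})-(x_0-y_k),\qquad r:=\frac1\delta\int_0^\delta\big(g_i(y_k,\mathbf y_k)-g_i(\chi(t),\mathbf x_G)\big)\,dt.
\]
We have $|y_k-\chi(t)|\le\frac92d_i+M_it\le\frac12\bar v_i\delta+M_it$ and $|\mathbf y_k-\mathbf x_G|\le\frac92\mathbf d_i\le\frac12\mathbf M_i\delta$. Thus $|r|\le\frac12\Lambda_i\delta$.

By \eqref{eq:arrive} and \eqref{eq:depart}, $\ip{e_k}{\zeta}\le h_i$ and $|\zeta|\le8d_i$. Expanding the square and using \eqref{eq:conditions} and \eqref{eq:uk}, we get
\[
\Big|u_k+\frac\zeta\delta\Big|^2\le\Big(|u_k|+\frac{h_i}\delta\Big)^2+\frac{64d_i^2}{\delta^2}\le\bar v_i^2\Big((1-0.7\eps_i)^2+\frac{64}{121}\eps_i\Big)\le\bar v_i^2(1-0.2\eps_i)^2.
\]
The last step uses $(1-0.2\eps_i)^2-(1-0.7\eps_i)^2=\eps_i-0.45\eps_i^2\ge0.55\eps_i$. Consequently $|u_k+\zeta/\delta|\le\bar v_i-2\Lambda_i\delta$, and \eqref{eq:simple} holds. Since $\chi(\delta)+\delta w=p_{k+1}$, Proposition~\ref{prop:criterion} shows that $S_{k+1}$ is a successor.
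\end{proof}

\begin{remark}
(i) For an arbitrary decomposition we may take $h_i=d_i$, and \eqref{eq:conditions} then has the same orders of magnitude as \eqref{eq:source}. For parquets the diameter can be larger by a factor of order $\eps_i^{-1/2}$. A loss of one such diameter per step would add up to order $\sqrt{\eps_i}$ over the horizon, and the theorem shows that no such accumulation occurs. (ii) Apart from the common time step, the conditions for agent $i$ involve only its own constants and its neighbors' speed bounds. (iii) Constraint \eqref{eq:criterion} is convex in $w$, and for a tile its supremum is a maximum over the $2^n$ vertices.
\end{remark}

\subsection{The Number of Cells}

For $\eps\ge0$ and $\eta>0$, put $\theta:=\eps+\eta$ and
\begin{equation}\label{eq:F}
F(\eps,\eta):=\max\big\{\eta^{-n},\ \theta^{-2}\eta^{-(n-1)},\ \theta^{-(3n+1)/2}\big\}.
\end{equation}
For $\theta\le1$, the three terms attain the maximum when $\eta\le\theta^2$, $\theta^2\le\eta\le\theta^{3/2}$, and $\eta\ge\theta^{3/2}$, respectively.

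\begin{corollary}\label{cor:size}
\textbf{(Size of the Abstractions)} For every system \eqref{eq:system} with margin $\sigma>0$, there is a constant $C$ such that $K(\eps,\eta)\le CF(\eps,\eta)$ whenever $\theta$ is sufficiently small. In particular,
\[
K(\eps,\eps^{3/2})=O(\eps^{-(3n+1)/2}),\qquad K(0,\eta)=O(\eta^{-(3n+1)/2}).
\]
\end{corollary}

\begin{proof}
The $f_i$ are Lipschitz on the bounded reachable set. By Gronwall's inequality, there is $C_G\ge1$ such that two trajectories stay within $C_G\alpha$ of each other if their $i$-th inputs differ by at most $\alpha\bar v_i$ for each $i$. Put $\eps':=\eps+\eta/(2C_G)\asymp\theta$. Saturating inputs bounded by $(1-\eps)\bar v_i$ at the level $(1-\eps')\bar v_i$ moves the trajectory by at most $\eta/2$. It therefore suffices to obtain $(\eps',\eta/2)$-completeness.

By Lemma~\ref{lem:parquet}, the hypotheses of Theorem~\ref{thm:main} with $\eps_i=\eps'$, together with $4d_i\le\eta/2$, can be met by $(b,q)$-parquets with
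\[
\delta\asymp\theta,\qquad b\asymp\min\{\eta,\theta^{3/2}\},\qquad h=b/q\asymp\min\{\eta,\theta^2\}.
\]
Each $\R_i$ meets $O(b^{-n})$ blocks, so it has $O(b^{-(n-1)}h^{-1})=O(F(\eps,\eta))$ cells.
\end{proof}

The second estimate in the corollary concerns all trajectories of \eqref{eq:system}, with no reduction of the inputs.

\section{Example and Lower Bounds}

The limits of Corollary~\ref{cor:size} already appear for two agents in $\RR^n$ with linear dynamics:
\begin{equation}\label{eq:example}
\dot x_1=x_2+v_1,\quad\dot x_2=v_2,\qquad\bar v_1=\bar v_2=1,\quad X_{10}=0,\quad X_{20}=-\ee_1,\quad T=3.
\end{equation}
Agent~2 creates a drift that agent~1 can barely overcome. The remaining data of Section~\ref{sec:pf} may be chosen arbitrarily.

One part of the next theorem is conditional on the arithmetic Kakeya conjecture of Katz and Tao, which to our knowledge is open. We use it in the form of~\cite[Conjecture~$1'$]{GR}:
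\begin{quote}
\textbf{(AK)} For every $\gamma>0$ there are $Q\in\mathbb N$ and $c>0$ such that a set of integers containing $Q$-term arithmetic progressions with $D$ distinct differences has at least $cD^{1-\gamma}$ elements.
\end{quote}

\begin{theorem}\label{thm:lower}
\textbf{(Necessary Number of Cells)} Let $K_1$ be the number of cells of agent~1 in any $(\eps,\eta)$-complete abstraction of \eqref{eq:example}, and let $\theta=\eps+\eta$.
\begin{itemize}
\item[(i)] For every $n\ge1$, $K_1\ge c\max\{\eta^{-n},\theta^{-2}\eta^{-(n-1)}\}$.
\item[(ii)] For $n\ge2$ and every $\gamma>0$, $K_1\ge c\,\theta^{-7/2+\gamma}\eta^{-(n-2)}$.
\item[(iii)] If (AK) holds, then for every $n$ and $\gamma>0$, $K_1\ge c\,\theta^{-(3n+1)/2+\gamma}$.
\end{itemize}
These bounds hold for $\theta\le\theta_0$. The constants $c,\theta_0>0$ depend only on $n$ in (i), and only on $n$ and $\gamma$ in (ii) and (iii).
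\end{theorem}

Thus, for \eqref{eq:example} with a positive margin, $K(\eps,\eta)\asymp F(\eps,\eta)$ when $n=1$ or $\eta=O(\theta^{3/2})$. In particular,
\[
K(\eps,\eps^{3/2})\asymp\eps^{-(3n+1)/2}\qquad\text{in every dimension.}
\]
For $n=2$, and for all $n$ under (AK), Corollary~\ref{cor:size} is sharp for all small $(\eps,\eta)$ up to a factor $\theta^{-o(1)}$.

The proof rests on the following lemma, established in the Appendix. A \emph{test curve} is a function $y\in C^2([0,1];\RR^n)$ with $|y(0)|\le1/20$, $|\dot y(0)|\le1/20$, and $|\ddot y|\le1/2$.

\begin{lemma}\label{lem:test}
\textbf{(Cells Along Test Curves)} Consider an $(\eps,\eta)$-complete abstraction of \eqref{eq:example} with $\theta\le1/10$. Then $\delta\le3\theta$. Moreover, there is $t_0\in[1,2)$ such that every test curve $y$ admits cells $S(t)$ of agent~1, for $t\in\delta\ZZ\cap[0,1]$, with
\begin{equation}\label{eq:near}
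S(t)\subset B\big(y(t)-\eps(t_0+t)\ee_1;\eta\big)\subset B(y(t);3\theta).
\end{equation}
For every $a\ne0$, the quantity $D_a(t):=\phi_a(S(t))-\ip a{y(t)}$ satisfies
\begin{equation}\label{eq:monotone}
D_a(t+\delta)-D_a(t)\le(|a|-a_1+|a|\eta)\delta.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Take constant test curves at the points of $3\eta\ZZ^n\cap B(1/20)$. By \eqref{eq:near}, their cells $S(0)$ are distinct. This gives $K_1\ge c\eta^{-n}$.

Next take $y(t)=z+14\theta t\ee_1$ with $|z|\le1/20$, which is a test curve for small $\theta$. The last sampling time in $[0,1]$ is at least $1/2$. By \eqref{eq:near}, $\phi_{\ee_1}(S(t))$ has increased by at least $7\theta-6\theta=\theta$ at that time. By \eqref{eq:monotone}, it increases by at most $(14\theta+\eta)\delta\le45\theta^2$ in one step. It therefore takes at least $1/(45\theta)$ values, and there are at least as many distinct cells $S(t)$.

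These cells lie in $z+[-3\theta,17\theta]\times[-\eta,\eta]^{n-1}$. Let $z$ run through a grid with spacing $21\theta$ in the first coordinate and $3\eta$ in the others. This produces at least $c\theta^{-1}\eta^{-(n-1)}$ disjoint boxes and proves the second bound.
\end{proof}

Parts (ii) and (iii) are proved in the Appendix. They are harder because a large tolerance $\eta$ no longer fixes the transverse position of a cell, and because a path may be chosen with knowledge of the whole trajectory.

\begin{remark}
A sharper analysis of axis-parallel cubic grids could not have produced our exponent. Suppose that agent~1 uses such a grid, of side $b$, and that $\eta<\sigma$. By \eqref{eq:margin}, cells within $\eta$ of a trajectory are whole cubes, so the values $\phi_{\ee_1}(S(t))$ lie in a translate of $b\ZZ$. In the preceding proof some step increases this value, and hence $b\le45\theta^2$. Such grids need order $\theta^{-2n}$ cells for every time step and all feedback laws.
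\end{remark}

\section{Conclusions and Future Work}

For coupled agents with additive inputs in Euclidean balls, the abstractions of~\cite{BD} can retain the fraction $1-\eps$ of the inputs with $O(\eps^{-(3n+1)/2})$ cells per agent instead of order $\eps^{-2n}$. They then follow all corresponding trajectories within $O(\eps^{3/2})$ at the sampling instants, and at this accuracy the number of cells is optimal in the worst case. One case is not settled unconditionally, namely $n\ge3$ with $\eta\gg\theta^{3/2}$. For instance, when $\eta\asymp\theta$, we place the worst-case exponent between $n+3/2$ and $(3n+1)/2$, and (AK) implies the upper value. Improving the constants in \eqref{eq:conditions} and treating underactuated agents are further open directions.

\appendix
\section{Appendix}

We prove Lemma~\ref{lem:test}, rescale its conclusion, and deduce parts (ii) and (iii) of Theorem~\ref{thm:lower}.

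\begin{proof}[Proof of Lemma~\ref{lem:test}]
Let $\tilde y:[0,3]\to\RR^n$ be $C^1$ and piecewise $C^2$, with $\tilde y(0)=\dot{\tilde y}(0)=0$, $|\dot{\tilde y}|\le1$, and $|\ddot{\tilde y}|\le1/2$. The inputs $v_1=(1-\eps)\ee_1$ and $v_2=\ddot{\tilde y}$ are bounded by $1-\eps$ and generate
\[
x_1(t)=\tilde y(t)-\eps t\ee_1,\qquad x_2(t)=\dot{\tilde y}(t)-\ee_1.
\]
Take a path that follows this trajectory within $\eta$, and let $S_k$ be its cells for agent~1.

Fix $k<\ell$ and a point $\omega_0$ in the cell of agent~2 at step $k$. The disturbance $\omega(t)=\omega_0-ta/|a|$ satisfies \eqref{eq:dist}. Since $\ell\ge2$, we have $|\omega(t)|\le2+\eta+3/2\le4$ on $[0,\delta]$. Also $M_1\ge4$, because agent~2 can reach $-4\ee_1$. Thus $g_1(z,\omega(t))=\omega(t)$ in \eqref{eq:aux}. The feedback has norm at most one and must bring each $x_0\in S_k$ into $S_{k+1}$. Taking the inner product with $a$, and then the infimum over $x_0$, gives
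\begin{equation}\label{eq:step}
\phi_a(S_{k+1})-\phi_a(S_k)\le\delta\ip a{\dot{\tilde y}(k\delta)}+(|a|-a_1+|a|\eta)\delta-\tfrac12|a|\delta^2.
\end{equation}
For $\tilde y=0$ and $a=\ee_1$, we sum over $k$ and use $0\in S_0$ to get
\[
-3\eps-\eta\le\phi_{\ee_1}(S_\ell)\le3\eta-\tfrac32\delta.
\]
Hence $\delta\le3\theta$.

Let $t_0$ be the least multiple of $\delta$ that is at least $1$. Given a test curve $y$, let $\tilde y$ vanish on $[0,t_0-1]$, and for $s\in[0,1]$ put
\[
\tilde y(t_0-1+s):=(3s^2-2s^3)y(0)+(s^3-s^2)\dot y(0),\qquad\tilde y(t_0+s):=y(s).
\]
Continue with constant velocity up to time $3$. On the cubic part, $|\ddot{\tilde y}|\le6|y(0)|+4|\dot y(0)|\le1/2$, and $|\dot{\tilde y}|\le1$ throughout. So $\tilde y$ is of the kind considered above. The cells $S(t):=S_{(t_0+t)/\delta}$ satisfy \eqref{eq:near}. Finally, \eqref{eq:monotone} follows from \eqref{eq:step} and $|y(t+\delta)-y(t)-\delta\dot y(t)|\le\delta^2/4$.
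\end{proof}

Under the hypotheses of Lemma~\ref{lem:test}, let $\Delta$ be the least multiple of $\delta$ that is at least $\theta$. Then $\theta\le\Delta\le3\theta$. Put $a^1:=\ee_1$ and $a^r:=\ee_1+\sqrt\Delta\,\ee_r$ for $r\ge2$. Define
\begin{align*}
\Phi(S)&:=\Delta^{-2}\big(\phi_{a^1}(S),\ \phi_{a^2}(S)-\phi_{a^1}(S),\ \dots,\ \phi_{a^n}(S)-\phi_{a^1}(S)\big),\\
A&:=\mathrm{diag}(\Delta^{-2},\Delta^{-3/2},\dots,\Delta^{-3/2}).
\end{align*}
The map $\Phi$ replaces a cell of arbitrary shape by one point of $\RR^n$.

\begin{lemma}\label{lem:BV}
\textbf{(Variation of the Tracking Error)} For every test curve, the vectors $E_k:=\Phi(S(k\Delta))-Ay(k\Delta)$, $0\le k\le1/\Delta$, satisfy
\begin{equation}\label{eq:BV}
|E_0|_1+\sum_k|E_{k+1}-E_k|_1\le\frac{32n}{\Delta}.
\end{equation}
\end{lemma}

\begin{proof}
For $a=a^r$ we have $a_1=1$ and $|a|\le1+\Delta/2\le1.15$. By \eqref{eq:monotone}, the positive increments of $D_a$ sum to at most $2\Delta$. By \eqref{eq:near}, $|D_a|\le4\Delta$, so the negative increments sum to at most $10\Delta$ in absolute value. Hence $|D_a(0)|$ plus the total variation of $D_a$ is at most $16\Delta$. The coordinates of $E_k$ are $\Delta^{-2}D_{a^1}(k\Delta)$ and $\Delta^{-2}(D_{a^r}-D_{a^1})(k\Delta)$, which gives \eqref{eq:BV}.
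\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
We use a test curve that drifts slowly along $\ee_2$ and makes random excursions along $\ee_1$ at several scales. By \eqref{eq:BV}, the tracking error carries too little information to cancel them.

\emph{Step 1: the random curve.} Fix an integer $J\ge1$, and put $C_0:=64n+2$ and $V:=2C_03^JJ$. Constants in this proof depend only on $n$ and $J$. Let $m_0$ be the largest multiple of $3$ with $m_0^{2^J}\le1/\Delta$. Put $m_{j+1}:=m_j^2$ and $P:=m_J$. For small $\theta$ we have $1/(2\Delta)\le P\le1/\Delta$, so the right side of \eqref{eq:BV} is at most $64nP$.

Fix a $C^2$ function $\beta:[0,1]\to[0,1]$ that vanishes near $0$ and $1$ and equals $1$ on $[1/3,2/3]$. Choose $\alpha\in(0,1]$ with $J\alpha\max|\beta''|\le1/2$. For $0\le j<J$ and $0\le i<P/m_j$, let the $\xi_{j,i}$ be independent and uniform on $\{0,\dots,\lfloor\alpha m_j\rfloor\}$. Define
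\[
\psi(s):=\sum_{j<J}m_j\,\xi_{j,\lfloor s/m_j\rfloor}\,\beta(\{s/m_j\})\quad(0\le s<P),\qquad\psi(s):=0\quad(s\ge P).
\]
Then $|\psi''|\le1/2$ and $0\le\psi\le2P$. For fixed $z\in B(1/20)$ and small $\theta$,
\[
y(t):=z+\Delta^2\psi(t/\Delta)\,\ee_1+V\sqrt\Delta\,t\,\ee_2
\]
is a test curve. For each value of $\xi$, fix cells as in Lemma~\ref{lem:test}. By \eqref{eq:near}, they all lie in a box
\begin{equation}\label{eq:box}
z+[-C\theta,C\theta]\times[-C\sqrt\theta,C\sqrt\theta]\times[-\eta,\eta]^{n-2}.
\end{equation}
From now on, keep only the first two coordinates of $E_k$. The point $p_k:=(\psi(k),Vk)+E_k$ consists of the first two coordinates of $\Phi(S(k\Delta))-Az$, so it is determined by the cell $S(k\Delta)$.

Independently of $\xi$, draw $k$ uniformly from the integers in $[0,P)$ with $\{k/m_j\}\in[1/3,2/3)$ for all $j<J$. Expand $k$ with place values $1,m_0,\dots,m_{J-1}$. Each of the $J$ conditions restricts a different digit to the middle third of its range. The digits are therefore independent, and each value of $k$ has probability at most $3^J/P$. At such $k$, all factors $\beta$ in $\psi(k)$ equal $1$.

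Let $X_j:=\lfloor p_k/m_j\rfloor\in\ZZ^2$ for $0\le j\le J$. Then $X_{j+1}$ is a function of $X_j$. If $K_z$ is the number of cells contained in \eqref{eq:box}, the chain rule gives
\begin{equation}\label{eq:chain}
\log K_z\ge\HH(X_0)\ge\sum_{j<J}\HH(X_j\mid X_{j+1}).
\end{equation}

\emph{Step 2: reduction at one scale.} Fix $j<J$, and write $m:=m_j$, $R:=P/m$, $r:=\lfloor k/m\rfloor$, and $r_0:=m\lfloor r/m\rfloor$. Quantize the error as $G_i:=\lfloor E_{im}/m\rfloor$, $0\le i<R$. The sequence $G$ is a function of $\xi$, and \eqref{eq:BV} gives
\begin{equation}\label{eq:G}
|G_0|_1+\sum_{i=1}^{R-1}|G_i-G_{i-1}|_1\le C_0R.
\end{equation}
Applying \eqref{eq:entropy} to $G_0$ and the increments yields $\HH(G)\le(C_0+2)R$.

Let $\xi_{>j}$ denote the variables $\xi_{j',i}$ with $j'>j$, and put $Y:=(r_0,G,\xi_{>j})$. The integer $u:=\sum_{j<j'<J}(m_{j'}/m)\xi_{j',\lfloor k/m_{j'}\rfloor}$ is a function of $Y$. Define
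\[
\hat X:=(u+\xi_{j,r},Vr)+G_r,\qquad\tilde X:=\big\lfloor\big((u,Vr_0)+G_{r_0}\big)/m\big\rfloor.
\]
The levels below $j$ contribute at most $2m$ to $\psi(k)$. Moreover, \eqref{eq:BV} and the bound on the probabilities of $k$ give
\[
\mathbb E|E_k-E_{rm}|_1\le3^J64n\,m,\qquad\mathbb E|E_k-E_{r_0m}|_1\le3^J64n\,m^2,
\]
because each increment of $E$ is counted for at most $m$, respectively $m^2$, values of $k$. It follows that $\mathbb E|X_j-\hat X|_1=O(1)$ and $\mathbb E|X_{j+1}-\tilde X|_1=O(1)$. By \eqref{eq:entropy}, both differences have entropy $O(1)$. Since $\tilde X$ is a function of $Y$,
\begin{equation}\label{eq:reduce}
\HH(X_j\mid X_{j+1})\ge\HH(X_j\mid Y)-\HH(X_{j+1}\mid Y)\ge\HH(\hat X\mid Y)-O(1).
\end{equation}

\emph{Step 3: the entropy at one scale.} Given $Y$ and $r$, the variables $\hat X$ and $\xi_{j,r}$ determine each other. Therefore
\begin{equation}\label{eq:three}
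\HH(\hat X\mid Y)=\HH(r\mid Y)+\HH(\xi_{j,r}\mid r,Y)-\HH(r\mid\hat X,Y).
\end{equation}
The digit $r-r_0$ is independent of $Y$, so the first term is at least $\log(m/3)$.

For the second term, let $H_0:=\log(\lfloor\alpha m\rfloor+1)$ and $\Theta_i:=H_0-\HH(\xi_{j,i}\mid G,\xi_{>j})\ge0$. Subadditivity and independence give
\[
\sum_{i<R}\HH(\xi_{j,i}\mid G,\xi_{>j})\ge\HH\big((\xi_{j,i})_{i<R}\mid\xi_{>j}\big)-\HH(G)=RH_0-\HH(G).
\]
Thus $\sum_i\Theta_i=O(R)$. The index $r$ is independent of $\xi$ and takes each value with probability at most $3^J/R$. Hence the second term equals $H_0-\mathbb E\Theta_r\ge\log m-O(1)$.

For the third term, let $b_i:=Vi+(G_i)_2$, so that $b_r$ is the second coordinate of $\hat X$. Call $i$ a \emph{record} if $b_i>b_{i'}$ for all $i'<i$. The running maximum of $b$ increases only at records $i\ge1$, each time by at most $V+|G_i-G_{i-1}|_1$. By \eqref{eq:G}, its total increase is at least $V(R-1)-C_0R$. Using \eqref{eq:G} again, at most $2C_0R/V$ indices are not records. So $r$ is a record except with probability at most $2C_03^J/V=1/J$. A record $r$ is determined by $b_r$ and $G$, and in any case $r$ has at most $m$ possible values given $Y$. Hence $\HH(r\mid\hat X,Y)\le\log2+J^{-1}\log m$.

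\emph{Step 4: summation.} We have $\sum_{j<J}\log m_j=(1-2^{-J})\log P$. Combining \eqref{eq:chain}, \eqref{eq:reduce}, and \eqref{eq:three} gives
\[
\log K_z\ge(2-1/J)(1-2^{-J})\log P-O(1).
\]
For $J$ large in terms of $\gamma$, this yields $K_z\ge c\theta^{-2+\gamma}$. There are at least $c\theta^{-3/2}\eta^{-(n-2)}$ disjoint boxes \eqref{eq:box} with $z\in B(1/20)$, and (ii) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(iii)]
Fix $\gamma'\in(0,1)$ and take $Q$ from (AK) for $\gamma'$. Statement (AK) also holds for finite subsets of $\ZZ^n$, as one sees by applying a linear map to $\ZZ$ that is injective on the set and on its difference set. Constants below depend only on $n$ and $\gamma'$.

Let $\mathcal Z:=\Delta\ZZ^n\cap B(1/20)$ and $\mathcal U:=\{u\in B(1/20):\Delta Au\in\ZZ^n\}$. Then $\#\mathcal Z\asymp\Delta^{-n}$ and $\#\mathcal U\asymp\Delta^{-(n+1)/2}$. Consider the test curves $y(t)=z+tu$ with $(z,u)\in\mathcal Z\times\mathcal U$, and form $\lfloor1/(Q\Delta)\rfloor$ consecutive windows of $Q$ steps of length $\Delta$. By \eqref{eq:BV}, for each curve the variation of $E$ is at most $C_1:=128nQ$ in at least half of the windows. So one window, beginning at some step $k_0$, has this property for at least half of the pairs $(z,u)$. Call these pairs good.

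Assign to each good pair the half-open cube of the grid $\Delta\ZZ^n$ that contains $z+k_0\Delta u$. Only $O(\Delta^{-n})$ cubes occur, and the pairs assigned to one cube have distinct $u$. Consequently at least $c\Delta^{-n}$ cubes each receive at least $c\,\#\mathcal U$ good pairs.

Fix such a cube, and let $\mathcal C$ be the family of cells contained in its closed $(Q+3)\Delta$-neighborhood. We may assume $K_1<\infty$. For a good pair assigned to the cube and $0\le i<Q$, the cell $S((k_0+i)\Delta)$ belongs to $\mathcal C$ by \eqref{eq:near}, and
\[
\big|\Phi(S((k_0+i)\Delta))-\Phi(S(k_0\Delta))-i\Delta Au\big|_1\le C_1.
\]
Consider the set of integer points within $\ell^1$ distance $C_1+n$ of $\Phi(\mathcal C)$. It has $O(\#\mathcal C)$ elements, and for each such pair it contains the progression $\lfloor\Phi(S(k_0\Delta))\rfloor+i\Delta Au$, $0\le i<Q$. These progressions have distinct differences, so (AK) gives $\#\mathcal C\ge c(\#\mathcal U)^{1-\gamma'}$.

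Each cell belongs to $O(1)$ of the families $\mathcal C$. Therefore $K_1\ge c\Delta^{-n-(1-\gamma')(n+1)/2}$, and choosing $\gamma'\le2\gamma/(n+1)$ proves (iii).
\end{proof}

\end{document}
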